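# From Biased Trajectories to Certified Unbiased Kinetics: A Comparison Principle for Transfer Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a biased simulation reveals about the kinetics of the unbiased system when only a few coordinates and the value of the bias are recorded. Generator methods need the diffusion tensor, and features that resolve the gradients of the slow eigenfunctions. Transfer operator methods need neither, but Boltzmann weights do not debias their time-lagged statistics. We prove that these statistics can nevertheless be bracketed. Save frames at Poisson times, and weight each squared increment by the smallest, or by the largest, Boltzmann weight met between the two frames. The unbiased mean square increment always lies between the two results, whatever the potential, diffusion tensor, bias, observable and mean lag. This gives two-sided bounds on transition rates, a variational principle for biased data, and intervals for the slow timescales that close when the unresolved motion is fast. We also show that an interval is unavoidable. There are systems whose recorded biased trajectories have exactly the same law, while their unbiased rates fill essentially the whole bracket.

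## 1 Introduction

Conformational changes, binding events and chemical reactions are often too rare to be seen in a direct simulation. Enhanced sampling methods such as metadynamics [2] add a bias $V$ to the potential so that these events become frequent. Equilibrium averages are then recovered exactly with the weight $e^{\beta V}$. Recovering rates and relaxation times is much harder.

For unbiased data, the usual tool is the transfer operator. Its variational principle [3] applies to any recorded features and requires no model of the dynamics. For biased data, rescaling time [4] and reweighting the endpoints of a transition [5] are approximations. Girsanov reweighting [6, 7] is exact, but it needs the forces or the noise along the path, and its variance can grow exponentially with the lag. Hyperdynamics and its descendants [8, 9, 10] rely on a bias that vanishes at the transition state, or on a model of how the bias lowers the barrier.

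Devergne, Kostic, Parrinello and Pontil [1] explained why static weights do not debias the transfer operator, and turned to the infinitesimal generator, whose energy form can be reweighted. Finite-sample guarantees followed in [11]. These results assume that the diffusion coefficient is known and that the features approximate the eigenfunctions in a Sobolev norm. Both assumptions become problematic once the solvent or other coordinates are discarded (see [12, Section II B]). To our knowledge, no earlier method gives informative and rigorous two-sided bounds on unbiased kinetics from the recorded coordinates and the bias alone.

In this work we provide such bounds. They come from an inequality between the biased and unbiased transfer operators that needs no smallness or Markov assumption on the recorded process.

**Contributions.** **1)** We prove that the unbiased transfer operator at an exponential lag lies between two reweighted biased ones, in the sense of quadratic forms (Theorem 1). **2)** We deduce a bracket for transition rates, and show that in the worst case no method can narrow it, even with infinite data (Corollary 2 and Theorem 3). **3)** We bound all slow timescales, with a relative width that involves neither the dimension nor any regularity constant of the potential (Theorem 4). **4)** We give a two-sided certificate for correlation times that needs no assumption on the features or on the hidden variables, and that closes when the hidden variables are fast (Theorem 6).

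**Paper organization.** Section 2 fixes the setting, and Section 3 describes the obstacle created by the bias. Section 4 presents the comparison principle and its sharpness. Section 5 turns it into a learning method, which Section 6 compares with generator learning on an example. Proofs are in the appendix.

## 2 Learning dynamical systems from saved frames

**Reversible dynamics.** The state $x=(y,s)$ belongs to $\mathcal X=\mathbb T^d\times S$. Here $y$ is a position in a flat torus and $s$ is an optional internal label in a finite set. The generator is

$$
\mathcal Lg=e^{\beta U}\nabla\cdot\big(e^{-\beta U}a\nabla g\big)+\sum_{s'}q(y;s,s')\,[g(y,s')-g(y,s)]. \tag{1}
$$

The potential $U$, the positive definite diffusion tensor $a$ and the rates $q\ge0$ are smooth. We assume that $e^{-\beta U(y,s)}q(y;s,s')$ is symmetric in $(s,s')$ and that the process is irreducible. It is then reversible with respect to $\pi\propto e^{-\beta U}$. A single label and $a=\beta^{-1}I$ give the overdamped Langevin equation of [1] in a periodic box. Smoothness and compactness are used only qualitatively.

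Define

$$
\Gamma(g)=\nabla g^{\mathsf T}a\nabla g+\tfrac12\sum_{s'}q(y;s,s')\,[g(y,s')-g(y,s)]^2,\qquad \mathcal E(g)=\int\Gamma(g)\,d\pi .
$$

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L$, with orthonormal eigenfunctions $f_k$. The *timescales* are $t_k=1/\lambda_k$ for $k\ge1$.

**Frames.** Fix a rate $\eta>0$ and a set $O\subseteq\mathcal X$ with $\pi(O)>0$. At each tick of an independent Poisson clock of rate $\eta$, we save a frame if the process is in $O$. Call the frames $x_0,x_1,\dots$, and call the path from $x_i$ to $x_{i+1}$ the $i$-th *segment*. With $\Delta_if=f(x_{i+1})-f(x_i)$, set

$$
\mathcal D(f)=\lim_{t\to\infty}\frac1{2t}\sum_i(\Delta_if)^2, \tag{2}
$$

where the sum runs over the segments completed by time $t$. Two choices of $O$ are of particular interest.

**Transfer operator learning.** If $O=\mathcal X$, the frames form a Markov chain with transfer operator $R=\eta(\eta-\mathcal L)^{-1}$. Hence

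$$
\mathcal D(f)=\eta\langle f,(I-R)f\rangle_\pi=\sum_{k\ge1}\frac{\langle f,f_k\rangle_\pi^2}{t_k+1/\eta}. \tag{3}
$$

The form $\mathcal D$ thus encodes the whole spectral decomposition.

**Transition counting.** Let $O=A\cup B$, where $A$ and $B$ are disjoint sets of positive measure. Then $\nu=\mathcal D(\mathbf 1_B)$ is the number of transitions from $A$ to $B$ per unit time, as detected at the frames.

## 3 Learning from biased and partially observed simulations

The simulation is run with $U+V$ in place of $U$, where $V$ is a smooth function of the position. Primes denote objects of the biased process, such as $\mathcal L'$, $\pi'$, $R'$, $\mathcal D'$, $t_1'$ and the stationary expectation $\mathbb E'$. The two processes share the same $\Gamma$, and

$$
w=\frac{d\pi}{d\pi'}=\frac{e^{\beta V}}{\int e^{\beta V}d\pi'} .
$$

We record descriptors $\xi(x)$, which include $V$. Our goal is the following.

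> *Bound the unbiased kinetics from the biased record of $\xi$, without knowing $U$, $a$, $q$ or the remaining coordinates.*

The identity $\mathcal E(g)=\int w\,\Gamma(g)\,d\pi'$ behind generator learning is not enough. It involves $a$, and restricting it to functions of $\xi$ can overestimate rates by an arbitrary factor (Section 6). The exact weight of a segment of duration $T$ is

$$
\sqrt{w(X_0)w(X_T)}\,\exp\Big(-\int_0^T\frac{\mathcal L'\sqrt w}{\sqrt w}(X_t)\,dt\Big). \tag{4}
$$

It depends on hidden forces through $\mathcal L'\sqrt w$. Nor is it controlled by the range of $w$ along the segment.

## 4 A comparison principle for transfer operators

Let $w_i^-$ and $w_i^+$ be the minimum and the maximum of $w$ on the $i$-th segment of the biased run. Along that run, define

$$
\mathcal D^\pm(f)=\lim_{t\to\infty}\frac1{2t}\sum_i w_i^\pm\,(\Delta_if)^2. \tag{5}
$$

These forms use only the saved frames and the running extremes of the bias. Our main result is proved in Appendix B.

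**Theorem 1.** *For every system (1), every bias $V$, every $\eta$ and $O$, and every $f\in L^2(\pi)$,*

$$
\boxed{\ \mathcal D^-(f)\ \le\ \mathcal D(f)\ \le\ \mathcal D^+(f).\ } \tag{6}
$$

The weight (4) need not lie between $w_i^-$ and $w_i^+$, so (6) does not follow from comparing path probabilities. For $O=\mathcal X$ and $\eta\to\infty$, it reduces to the reweighting identity of [1]. With the *global* extremes of $w$ in place of $w_i^\pm$, it is Rayleigh's monotonicity law [13], or the Holley–Stroock argument [14]. That classical bracket has ratio $e^{\beta(\max V-\min V)}$, which is exponential in the barrier removed. In (6), only the variation of the bias between two frames is lost.

The proof combines the forward–backward martingale decomposition of Lyons and Zheng [15] with an estimate in the spirit of weighted square function inequalities [16].

**Transition rates.** Let $V_i^\pm$ be the extremes of $V$ on the $i$-th segment.

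**Corollary 2.** *Take $O=A\cup B$. Then $\nu^-\le\nu\le\nu^+$, where, almost surely along the biased run,*

$$
\nu^\pm=\lim_{t\to\infty}\frac{\sum_{i:\,x_i\in A,\ x_{i+1}\in B}\ e^{\beta V_i^\pm}}{\int_0^te^{\beta V(X_u)}\,du}. \tag{7}
$$

*Moreover, if $f=0$ on $A$ and $f=1$ on $B$, then $\nu\le\mathcal D^+(f)$, where this last form is computed with $O=\mathcal X$.*

When $V\ge0$ vanishes on a surface separating $A$ from $B$, $\nu^-$ is the hyperdynamics estimate [8]. Formula (7) extends it to arbitrary static biases as a guaranteed lower bound.

**The bracket cannot be narrowed.** One might hope to recover $\nu$ by using the full recorded path. The next result, proved in Appendix C, shows that this is impossible in general.

**Theorem 3.** *For all $H,\eta,\delta>0$ there is a family of systems (1) on $\mathbb T^1\times\{1,2\}$, with a common bias and common arcs $A,B$, such that:*

1. *the stationary biased position process $(y_t)_{t\ge0}$ has the same law in all of them, with uniform marginal;*
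2. *$\nu^+=e^H\nu^-$;*
3. *their unbiased rates $\nu$ take every value in $[(1+\delta)\nu^-,(1-\delta)\nu^+]$.*

Thus an infinitely long, continuously recorded run with a flat histogram can leave the unbiased rate undetermined by any prescribed factor. In these systems, a hidden bottleneck can be moved from one end of the transition region to the other without changing the law of the record. The construction is a reversible, spatial analogue of the similarity transformations of aggregated Markov models [17]. See [18] for other limits on inferring responses from coarse observations.

## 5 Unbiased timescales from biased simulations

From now on $O=\mathcal X$. We first treat eigenpairs on a dictionary, and then remove the need for any knowledge of the dictionary's quality.

**Bracketing the spectrum.** Let $z=(z_1,\dots,z_m)$ be bounded functions of $\xi$, linearly independent in $L^2(\pi)$, whose span $\mathcal H$ contains the constants. They need not be continuous. Define

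$$
C=\mathbb E'\big[w(x_0)z(x_0)z(x_0)^{\mathsf T}\big],\qquad W^\pm=\tfrac\eta2\,\mathbb E'\big[w_0^\pm\,\Delta_0z\,\Delta_0z^{\mathsf T}\big]. \tag{8}
$$

Let $0=\mu_0^\pm<\mu_1^\pm\le\dots\le\mu^\pm_{m-1}$ be the eigenvalues of $W^\pm u=\mu\,Cu$.

Fix $1\le k<m$ and let $E_k=\operatorname{span}(f_0,\dots,f_k)$. The *resolution time* $\tau_{\mathcal H}$ is the least constant such that

$$
\operatorname{dist}_{L^2(\pi)}(g,\mathcal H)^2\le\tau_{\mathcal H}\,\mathcal E(g)\qquad\text{for all }g\in E_k .
$$

For the indicators of a partition, $\tau_{\mathcal H}$ is at most the largest Poincaré constant of a cell. This is the relaxation time of the dynamics confined to that cell. Finally, set

$$
b^2=\frac{\sup\Gamma(\beta V)}{\eta},\qquad K=\|w\|_\infty\sup_{f\in\mathcal H\setminus\{0\}}\frac{\|f\|_\infty^2}{\|f\|_\pi^2}.
$$

The number $b$ controls the typical change of $\beta V$ between two frames.

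**Theorem 4.** *The timescale $t_k$ satisfies*

$$
\frac1{\mu_k^+}-\frac1\eta\ \le\ t_k\ \le\ \frac{1+\eta\tau_{\mathcal H}}{\mu_k^-}+\tau_{\mathcal H}. \tag{9}
$$

*Let $f=z^{\mathsf T}u$, with $u$ in the span of the first $k+1$ eigenvectors of $(W^+,C)$. Then*

$$
\operatorname{dist}_{L^2(\pi)}(f,E_k)^2\le\mu_k^+\,(t_{k+1}+1/\eta)\,\|f\|_\pi^2. \tag{10}
$$

*If $0<b<1$, then*

$$
1\le\frac{\mu_k^+}{\mu_k^-}\le\frac{e^{2b\Lambda}}{1-b},\qquad\Lambda=\log\frac{8K(1+\eta t_k)}{b}. \tag{11}
$$

The proof is in Appendix D. The relative width of (9) is

$$
O\big(b\Lambda+\eta\tau_{\mathcal H}+(\eta t_k)^{-1}\big)
$$

whenever this quantity is small, with an absolute implied constant. An exponentially large $t_k$ costs only its logarithm. The lag must be short enough to follow the bias, but it need not resolve the fast motions of the potential.

The left inequality in (9) does not involve $\tau_{\mathcal H}$. It restores the variational principle of [3] for biased data: whatever the features, the population estimate never exceeds the true timescale. In particular, $\operatorname{tr}(C^{-1}W^+)\ge\sum_{k=1}^{m-1}(t_k+1/\eta)^{-1}$, so this trace can serve as a loss for neural network features.

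**Sampling error.** Each matrix in (8) has the form $M=\mathbb E'[v_0v_0^{\mathsf T}]$, where $v_i$ is a function of the $i$-th segment. Put $\widehat M=n^{-1}\sum_{i<n}v_iv_i^{\mathsf T}$, and let $\ell=\mathbb E'[(v_0^{\mathsf T}M^\dagger v_0)^2]$ be the mean squared leverage.

**Proposition 5.** *For a stationary biased run, $(1-\varepsilon)M\preceq\widehat M\preceq(1+\varepsilon)M$ with probability at least $1-(3+2\eta t_1')\,\ell/(n\varepsilon^2)$.*

When this holds for all three matrices, every $\mu_k^\pm$ is estimated within a factor $(1+\varepsilon)/(1-\varepsilon)$. The relaxation time in the bound is that of the biased process.

**Algorithm 1: Bracketing the unbiased timescales**

1. Run the biased simulation. At the ticks of a Poisson clock of rate $\eta$, store $\xi(x_i)$ and the extremes of $V$ since the previous tick.
2. Form the empirical versions of (8), with $e^{\beta V}$ in place of $w$. The normalizing constant cancels.
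3. Solve $\widehat W^\pm u=\mu\,\widehat Cu$.
4. Return the bounds (9) and the leading eigenvectors of $(\widehat W^+,\widehat C)$.

**A certificate computed from the data alone.** The upper bound in (9) needs a bound on $\tau_{\mathcal H}$. This is unavoidable, since a slow mode independent of $\xi$ leaves no trace in the record. For the correlation times of recorded observables, no such input is needed.

Let $h$ be a bounded function of $\xi$ with $\int h\,d\pi=0$, for example the centered indicator of a metastable state. Its unbiased correlation time is $G(h)/\|h\|_\pi^2$, where

$$
G(h)=\int_0^\infty\mathbb E_\pi[h(X_0)h(X_t)]\,dt .
$$

For a square integrable function $f$ of $\xi$, define forward and backward residuals along the biased run,

$$
r_i^{\rightarrow}=(wh)(x_i)+\eta\,w_i^-\Delta_if,\qquad r_i^{\leftarrow}=(wh)(x_i)-\eta\,w_{i-1}^-\Delta_{i-1}f,
$$

and set

$$
\mathcal R(f)=\frac1{\eta\min w}\sum_{j\ge0}\mathbb E'\big[r_0^{\leftarrow}r_j^{\rightarrow}\big].
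$$

**Theorem 6.** *For every such $f$,*

$$
2\langle h,f\rangle_\pi-\mathcal D^+(f)\ \le\ G(h)+\frac{\|h\|_\pi^2}{\eta}\ \le\ 2\langle h,f\rangle_\pi-\mathcal D^-(f)+\mathcal R(f). \tag{12}
$$

*Suppose in addition that the hidden variables relax in time $\tau\le1/\eta$, meaning that $\operatorname{Var}_\pi(g\mid\xi)\le\tau\,\mathbb E_\pi[\Gamma(g)\mid\xi]$ for all $g\in H^1$. Let $f$ maximize $2\langle h,f\rangle_\pi-\mathcal D^-(f)$ among functions of $\xi$. Then*

$$
\mathcal R(f)\le\frac{2\eta}{\min w}\,\mathbb E'\Big[\big(2(w_0^+-w_0^-)^2+\eta\tau\,(w_0^+)^2\big)(\Delta_0f)^2\Big]. \tag{13}
$$

*For this $f$, the width of (12) tends to zero as $\eta\to\infty$ and $\eta\tau\to0$. The convergence is uniform over all systems, in all dimensions, for which $\sup|\beta V|$, $\sup\Gamma(\beta V)$, $t_1'$ and $\|h\|_\infty$ are bounded by a fixed constant.*

Both ends of (12) are determined by the biased record. The assumption on the hidden variables is used only to show that the interval is short. If it fails, the interval still contains the true value. The bound is a residual estimate in the tradition of [19], and it is proved in Appendix E.

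## 6 An example with a hidden solvent coordinate

On $(\mathbb R/2\pi\mathbb Z)^2$, take $\beta=1$, $a=\operatorname{diag}(1,1/\zeta)$ and

$$
U(y_1,y_2)=U_0(y_1)+\varepsilon^{-1}\big(1-\cos(y_2-y_1)\big).
$$

Only $y_1$ is recorded and biased. The hidden coordinate $y_2$ has friction $\zeta$ and follows $y_1$ closely. Let $\lambda_k^0$ be the eigenvalues of the one-dimensional dynamics in $U_0$.

**Generator learning.** The marginal of $y_1$ is proportional to $e^{-U_0}$. Every dictionary of functions of $y_1$ therefore gives Ritz values of $\mathcal E$ that are at least $\lambda_k^0$, even with infinite data. The marginal of $y_2$ converges to the same law as $\varepsilon\to0$. Testing with functions of $y_2$ thus gives $\limsup_{\varepsilon\to0}\lambda_k\le\lambda_k^0/\zeta$. In the limit, the rates are overestimated by at least the arbitrary factor $\zeta$.

**Bracketing.** Use the indicators of bins of width $\varrho$ in $y_1$. On each cell, $\pi$ is a product measure in $(y_1,y_2-y_1)$. The two factors have Poincaré constants $O(\varrho^2)$ and $O(\varepsilon)$, the latter by Muckenhoupt's criterion for a single nondegenerate well. We also have $(\partial_1g+\partial_2g)^2\le(1+\zeta)\Gamma(g)$ and $(\partial_2g)^2\le\zeta\Gamma(g)$. Tensorization then gives

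$$
\tau_{\mathcal H}=O\big((1+\zeta)\varrho^2+\zeta\varepsilon\big).
$$

The same argument on the whole torus bounds $t_k$ uniformly in small $\varepsilon$. Moreover, $K=O(1/\varrho)$ and $t_k\ge1/\lambda_k^0$. For fixed $U_0,V,\zeta,k$, take $\varrho\asymp1/\eta$ and $\varepsilon\le\eta^{-2}$. The interval (9) then has relative width $O(\eta^{-1/2}\log\eta)$. The matrices (8) account for the hidden friction without being given $\zeta$ or $y_2$.

## 7 Conclusions

Boltzmann weights do not debias the transfer operator, but their extremes between frames bracket it. This gives rigorous bounds on unbiased rates and timescales from partial observations. The intervals are short when the unresolved motion is fast, and the rate bracket is the best possible in the worst case.

The results concern reversible dynamics, static biases and exponentially distributed lags. They do not cover inertial dynamics or fixed lags. The systems of Theorem 3 use a discrete hidden label. The certificate (12) is valid at any barrier height, but its convergence is proved only for bounded biases. We have not tested the method numerically.

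# Appendix

## A Background

**The segment measure.** Put $\kappa=\eta\mathbf 1_O$, and let $T$ be the time of the first frame after time $0$. Let $\mathbb Q'$ be the finite measure on segments $(X_t)_{t\le T}$ obtained by starting the biased process from $\kappa\pi'$:

$$
\mathbb Q'[\Phi]=\int_0^\infty\mathbb E'\Big[\kappa(X_0)\,e^{-\int_0^t\kappa(X_u)du}\,\kappa(X_t)\,\Phi\big(X_{[0,t]}\big)\Big]dt. \tag{14}
$$

By Campbell's formula and the ergodic theorem, $\mathbb Q'[\Phi]$ is the long-run sum of $\Phi$ over segments, per unit time. With $\Delta f=f(X_T)-f(X_0)$, we therefore have

$$
\mathcal D^\pm(f)=\tfrac12\mathbb Q'[w^\pm(\Delta f)^2].
$$

The case $V=0$ gives the corresponding formula for $\mathcal D$. We use three properties of $\mathbb Q'$.

*(a) Moments.* The transition densities are continuous and positive on a compact space, so $\inf_x\mathbb P'_x(T\le1)>0$. Hence $T$ has exponential tails.

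*(b) Reversal.* The measure $\mathbb Q'$ is invariant under time reversal of the segment. This follows from reversibility and the symmetry of (14).

*(c) Occupation.* For bounded $\varphi$, reversibility and $T<\infty$ give

$$
\begin{aligned}
\mathbb Q'\Big[\int_0^T\varphi(X_t)dt\Big]
&=\int_0^\infty\mathbb E'\big[\kappa(X_0)e^{-\int_0^t\kappa}\varphi(X_t)\big]dt\\
&=\int_0^\infty\mathbb E'\big[\varphi(X_0)e^{-\int_0^t\kappa}\kappa(X_t)\big]dt=\int\varphi\,d\pi'.
\end{aligned}
$$

**Test functions.** Let $\mathcal G$ be the set of $g\in\bigcap_{p<\infty}W^{2,p}$ such that $\mathcal Lg$ is bounded. Such functions are $C^1$, so it is equivalent to require that $\mathcal L'g$ be bounded. The set $\mathcal G$ is dense in $H^1$. For $g\in\mathcal G$, both $g$ and $g^2$ lie in the domain of the generator, so Dynkin's formula applies to them.

For bounded $f$, the equation

$$
\mathcal L'g+\kappa(f-g)=0 \tag{15}
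$$

has a solution in $\mathcal G$. Indeed, $\int[\Gamma(g)+\kappa(f-g)^2]d\pi'$ is coercive on $H^1$, by the Poincaré inequality and $\pi'(O)>0$. Its minimizer solves (15) and is bounded, by truncation. Elliptic regularity places it in every $W^{2,p}$. When $O=\mathcal X$, the solution is $R'f$.

## B The comparison principle

**Lemma 7.** *Let $v>0$ be a continuous function of the position, with extremes $v^\pm$ on the segment. For bounded $f$ and $g\in\mathcal G$, set $F=\mathcal L'g+\kappa(f-g)$ and $Z=\int_0^TF(X_t)dt$. Then*

$$
\mathbb Q'\big[v^-\big((\Delta f)^2+Z^2\big)\big]\ \le\ 2\int v\,\big[\Gamma(g)+\kappa(f-g)^2\big]d\pi'\ \le\ \mathbb Q'\big[v^+\big((\Delta f)^2+Z^2\big)\big]. \tag{16}
$$

*Proof.* Regard time $T$ as a jump, occurring at rate $\kappa$, into a frozen copy of $\mathcal X$. Apply Dynkin's formula to the function equal to $g$ on $\mathcal X$ and to $f$ on the copy. It shows that

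$$
N_t=g(X_t)\mathbf 1_{t<T}+f(X_T)\mathbf 1_{t\ge T}-f(X_0)-\int_0^{t\wedge T}F(X_u)\,du
$$

is a martingale. Its initial value, final value and predictable quadratic variation are

$$
N_0=(g-f)(X_0),\qquad N_T=\Delta f-Z,\qquad d\langle N\rangle_t=\big[2\Gamma(g)+\kappa(f-g)^2\big](X_t)\,\mathbf 1_{t\le T}\,dt .
$$

The martingale is bounded by a constant times $1+T$, so it has moments of all orders by (a).

Let $c_t$ be a bounded, continuous, adapted and monotone process. Since $N^2-\langle N\rangle$ is a martingale, integrating $c_tN_t^2$ by parts gives

$$
\mathbb Q'[c_TN_T^2]=\mathbb Q'\Big[c_0N_0^2+\int_0^Tc_t\,d\langle N\rangle_t+\int_0^TN_t^2\,dc_t\Big]. \tag{17}
$$

The initial measure is $\kappa\pi'$. Together with (c), this gives

$$
\mathbb Q'\Big[v(X_0)N_0^2+\int_0^Tv(X_t)\,d\langle N\rangle_t\Big]=2\int v\,\big[\Gamma(g)+\kappa(f-g)^2\big]d\pi'. \tag{18}
$$

The path $v(X_t)$ is continuous, because jumps change only the label.

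- For $c_t=\max_{u\le t}v(X_u)$, we have $c_t\ge v(X_t)$ and $dc_t\ge0$. Hence $\mathbb Q'[v^+N_T^2]$ is at least the quantity in (18).
- For $c_t=\min_{u\le t}v(X_u)$, both inequalities reverse. Hence $\mathbb Q'[v^-N_T^2]$ is at most that quantity.

Finally, time reversal preserves $v^\pm$ and $Z$, and it changes the sign of $\Delta f$. By (b), $\mathbb Q'[v^\pm Z\,\Delta f]=0$. Expanding $N_T^2=(\Delta f-Z)^2$ yields (16). ∎

**Proof of Theorem 1.** Define

$$
J(f,g)=\mathcal E(g)+\int\kappa(f-g)^2d\pi .
$$

Let $f$ be bounded and take $v=w$, so that the middle term of (16) is $2J(f,g)$. The left inequality gives $\mathcal D^-(f)\le J(f,g)$ for every $g\in\mathcal G$. For the solution $g$ of (15) we have $Z=0$, and the right inequality gives $J(f,g)\le\mathcal D^+(f)$. By density of $\mathcal G$,

$$
\mathcal D^-(f)\le\inf_{g\in H^1}J(f,g)\le\mathcal D^+(f).
$$

The functional $J$ does not depend on the bias. For $V=0$, both outer terms equal $\mathcal D(f)$. This recovers the trace formula for Dirichlet forms (cf. [20]):

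$$
\mathcal D(f)=\inf_{g\in H^1}J(f,g). \tag{19}
$$

Hence (6) holds for bounded $f$. All three forms are bounded on $L^2(\pi)$, so it extends by continuity. ∎

**Proof of Corollary 2.** Apply (6) to $f=\mathbf 1_B$. By (b), segments from $A$ to $B$ and from $B$ to $A$ contribute equally to (5). Also, $t^{-1}\int_0^te^{\beta V(X_u)}du\to\int e^{\beta V}d\pi'$. Thus $\mathcal D^\pm(\mathbf 1_B)=\nu^\pm$.

For the last claim, $J(f,g)$ depends on $f$ only through its values on $O$, and it increases with $O$. By (19), $\nu$ is at most $\mathcal D(f)$ computed with $O=\mathcal X$. Now apply (6). ∎

## C Sharpness of the bracket

We prove Theorem 3. In this section $\frac\pi2$ denotes the right angle, and dots denote derivatives in $y$.

**The systems.** Work on the circle $\mathbb R/6\mathbb Z$, identified with $[-3,3]$, and take $\beta=1$ and $a=1$. Let $A=\{|y|<1\}$ and $B=\{|y|>2\}$.

Choose a smooth even function $w>0$ with mean one. Take it equal to $w_A$ on $A$, equal to $w_B=e^Hw_A$ on $B$, and between these two values elsewhere. Set $V=\log w$.

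Let $\varepsilon>0$ be small and put $\sigma=\frac\pi2-\varepsilon$. Choose smooth even functions $\phi$ and $\chi$ on the circle such that:

- $\phi(y)=\sigma(|y|-1)$ on a neighborhood of $\{1\le|y|\le2\}$, and $-\varepsilon^3\le\phi\le\sigma+\varepsilon^3$ everywhere;
- $\chi>0$ on $A\cup B$, and $\chi=0$ elsewhere.

For $\theta\in[\varepsilon^2,\varepsilon-\varepsilon^2]$, the angle $\alpha=\phi+\theta$ stays in $(0,\frac\pi2)$. Define

$$
\psi=(\psi_1,\psi_2)=(\cos\alpha,\sin\alpha),\qquad k_\theta=M\chi-2\ddot\phi\cot2\alpha,
$$

$$
U(y,s)=-\log\big(w(y)\psi_s(y)^2\big),\qquad q(y;s,s')=k_\theta(y)\,\psi_{s'}(y)^2 .
$$

The support of $\ddot\phi$ is a compact subset of $A\cup B$. So for $M$ large, every $k_\theta$ is nonnegative and not identically zero. These systems are therefore of the form (1). Their biased equilibrium is $\pi'(dy,s)=\psi_s(y)^2\,dy/6$, whose position marginal is uniform, and $d\pi/d\pi'=w$.

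**The recorded law does not depend on $\theta$.** The map $g\mapsto(\psi_1g_1,\psi_2g_2)$ is unitary from $L^2(\pi')$ to $L^2(dy/6;\mathbb R^2)$. It sends $1$ to $\psi$, and it sends $-\mathcal L'$ to

$$
\mathsf H_\theta=-\partial_y^2+\operatorname{diag}(\ddot\psi_s/\psi_s)+k_\theta\,\psi_\perp\psi_\perp^{\mathsf T},\qquad\psi_\perp=(-\sin\alpha,\cos\alpha).
$$

A direct computation gives

$$
\operatorname{diag}(\ddot\psi_s/\psi_s)=-\dot\phi^2I+\ddot\phi\operatorname{diag}(-\tan\alpha,\cot\alpha),
$$

$$
\operatorname{diag}(-\tan\alpha,\cot\alpha)=\psi\psi_\perp^{\mathsf T}+\psi_\perp\psi^{\mathsf T}+2\cot(2\alpha)\,\psi_\perp\psi_\perp^{\mathsf T}.
$$

The cotangent term cancels against the one in $k_\theta$, leaving

$$
\mathsf H_\theta=-\partial_y^2-\dot\phi^2I+\ddot\phi\,\big(\psi\psi_\perp^{\mathsf T}+\psi_\perp\psi^{\mathsf T}\big)+M\chi\,\psi_\perp\psi_\perp^{\mathsf T}.
$$

Changing $\theta$ applies one constant rotation of $\mathbb R^2$ to both $\psi$ and $\psi_\perp$. This rotation conjugates the operators $\mathsf H_\theta$, and it commutes with multiplication by functions of $y$. For times $0=u_0<\dots<u_n$ and bounded functions $h_j$, the expectation

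$$
\mathbb E'\Big[\prod_jh_j(y_{u_j})\Big]=\big\langle\psi,\ h_0\,e^{-(u_1-u_0)\mathsf H_\theta}h_1\cdots e^{-(u_n-u_{n-1})\mathsf H_\theta}h_n\,\psi\big\rangle
$$

is therefore independent of $\theta$. This proves the first claim.

In particular, the biased rate $\nu'$ is the same for all $\theta$. Every transition segment meets both $A$ and $B$, so $\nu^-=w_A\nu'$ and $\nu^+=w_B\nu'$. This proves the second claim.

**The unbiased rates.** By (19), $\nu=\min_gJ(\mathbf 1_B,g)$. The parameter $M$ enters $J$ only through the penalty

$$
M\int\chi\,\psi_1^2\psi_2^2\,(g_1-g_2)^2\,w\,\frac{dy}6 .
$$

As $M\to\infty$, the minimizers stay bounded in $H^1$, and every weak limit satisfies $g_1=g_2$ on $A\cup B$. By lower semicontinuity, $\nu$ increases to the minimum $\nu_\infty$ of $J$ under this constraint.

The constrained problem has no jump term, and its minimizer is even. On $[0,3]$ it consists of two end pieces in series with two parallel channels. The minimum of $\int_0^1(\dot g^2+\eta g^2)\,dy$ subject to $g(1)=1$ is $\sqrt\eta\tanh\sqrt\eta$. The series and parallel laws then give

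$$
\frac1{3\nu_\infty}=\frac{\coth\sqrt\eta}{\sqrt\eta}\Big(\frac1{w_A}+\frac1{w_B}\Big)+\frac1{c_1+c_2},\qquad\frac1{c_s}=\int_1^2\frac{dy}{w\,\psi_s^2}. \tag{20}
$$

Take $\theta=\varepsilon^2$ and let $\varepsilon\to0$. Then

$$
\int_1^2\frac{dy}{\psi_1^2}=\frac{\tan(\sigma+\theta)-\tan\theta}{\sigma}\sim\frac1{\sigma\varepsilon},\qquad\int_1^2\frac{dy}{\psi_2^2}=\frac{\cot\theta-\cot(\sigma+\theta)}{\sigma}\sim\frac1{\sigma\varepsilon^2}.
$$

The first integrand stays bounded away from the endpoint $y=2$, so its mass concentrates at that endpoint. Hence $c_1\sim\sigma\varepsilon w_B$ and $c_2=O(\varepsilon^2)$, and (20) gives $\nu_\infty\sim\sigma\varepsilon w_B/3$.

For $\theta=\varepsilon-\varepsilon^2$, the two channels and the two endpoints exchange roles. This gives $\nu_\infty\sim\sigma\varepsilon w_A/3$. Replacing $w$ by $1$ gives $\nu'_\infty\sim\sigma\varepsilon/3$.

Choose $\varepsilon$ small and then $M$ large. The two extreme values of $\theta$ give $\nu\ge(1-\delta)\nu^+$ and $\nu\le(1+\delta)\nu^-$, respectively. The coefficients of the coercive functional $J$ are continuous in $\theta$, so its minimum is continuous too. The intermediate value theorem proves the third claim. ∎

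## D Learning the timescales

Here $O=\mathcal X$, so $\mathbb Q'=\eta\,\mathbb P'$ and $T$ is an independent exponential time. Let $\omega=\log(w_0^+/w_0^-)$ be the oscillation of $\beta V$ on a segment.

**Lemma 8.** *If $b>0$, then $\mathbb P'(\omega>\varepsilon)\le4e^{-\varepsilon/(2b)}$ for every $\varepsilon>0$.*

*Proof.* Put $v=\beta V$. The martingale $M_t=v(X_t)-v(X_0)-\int_0^t\mathcal L'v(X_u)\,du$ is continuous, and $d\langle M\rangle_t\le2b^2\eta\,dt$. Let $\bar M$ be the same functional of the reversed segment. For $0\le u\le t\le T$, the drift terms cancel:

$$
2\big(v(X_t)-v(X_u)\big)=(M_t-M_u)-(\bar M_{T-u}-\bar M_{T-t}).
$$

Hence $\omega\le\sup_{t\le T}|M_t|+\sup_{t\le T}|\bar M_t|$. The two suprema have the same law by (b).

The process $\exp(M_t/b-\eta t)$ is a supermartingale. If $\varsigma$ is the time at which $M$ first reaches $\varepsilon/2$, optional stopping gives

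$$
\mathbb P'(\varsigma\le T)=\mathbb E'e^{-\eta\varsigma}\le e^{-\varepsilon/(2b)}.
$$

The same bound holds for $-M$. A union bound over the four cases concludes. ∎

**Proof of Theorem 4.** The numbers $\mu_k^\pm$ are the min–max values of $\mathcal D^\pm(f)/\|f\|_\pi^2$ on $\mathcal H$. By (3) and (6),

$$
\mu_k^+\ge(t_k+1/\eta)^{-1}, \tag{21}
$$

which is the left side of (9).

For the right side we project the true eigenspace, as in the error analysis of Markov state models [21]. The claim is trivial if $t_k\le\tau_{\mathcal H}$, so assume otherwise. Let $P$ be the orthogonal projection onto $\mathcal H$ in $L^2(\pi)$. For $g\in E_k$ we have $t_k\mathcal E(g)\le\|g\|_\pi^2$, and so

$$
\|Pg\|_\pi^2\ge\|g\|_\pi^2-\tau_{\mathcal H}\mathcal E(g)\ge(1-\tau_{\mathcal H}/t_k)\|g\|_\pi^2\ge(t_k-\tau_{\mathcal H})\,\mathcal E(g).
$$

In particular, $PE_k$ has dimension $k+1$. By (6) and (19),

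$$
\mathcal D^-(Pg)\le J(Pg,g)\le(1+\eta\tau_{\mathcal H})\,\mathcal E(g).
$$

The min–max principle gives $\mu_k^-\le(1+\eta\tau_{\mathcal H})/(t_k-\tau_{\mathcal H})$, which completes (9).

For $f$ as in (10), equations (3) and (6) give

$$
\frac{\operatorname{dist}(f,E_k)^2}{t_{k+1}+1/\eta}\le\mathcal D(f)\le\mathcal D^+(f)\le\mu_k^+\|f\|_\pi^2 .
$$

For (11), split $\mathcal D^+(f)$ according to whether $\omega\le\varepsilon$. On that event, $w_0^+\le e^\varepsilon w_0^-$. On its complement, use Lemma 8 together with $w_0^+(\Delta_0f)^2\le4K\|f\|_\pi^2$. For $f\in\mathcal H$ this yields

$$
\mathcal D^+(f)\le e^\varepsilon\mathcal D^-(f)+8\eta Ke^{-\varepsilon/(2b)}\|f\|_\pi^2 .
$$

With $\varepsilon=2b\Lambda$, the last coefficient equals $b/(t_k+1/\eta)$, which is at most $b\mu_k^+$ by (21). The min–max principle gives $\mu_k^+\le e^{2b\Lambda}\mu_k^-+b\mu_k^+$. Finally, $\mu_k^-\le\mu_k^+$ because $\mathcal D^-\le\mathcal D^+$. ∎

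**Proof of Proposition 5.** On centered functions, $R'$ has norm $\rho=\eta t_1'/(1+\eta t_1')$. Let $\varphi_i$ be a fixed real function evaluated on the $i$-th segment. For $j\ge1$, conditioning on $x_1$ and $x_j$ gives $|\operatorname{Cov}(\varphi_0,\varphi_j)|\le\rho^{j-1}\operatorname{Var}\varphi_0$. Therefore

$$
\operatorname{Var}\Big(\frac1n\sum_{i<n}\varphi_i\Big)\le\frac1n\Big(1+\frac2{1-\rho}\Big)\operatorname{Var}\varphi_0=\frac{3+2\eta t_1'}{n}\operatorname{Var}\varphi_0 .
$$

Summing over the entries of $M^{\dagger/2}v_iv_i^{\mathsf T}M^{\dagger/2}$ gives

$$
\mathbb E'\big\|M^{\dagger/2}(\widehat M-M)M^{\dagger/2}\big\|_F^2\le(3+2\eta t_1')\,\ell/n .
$$

Each $v_i$ lies in the range of $M$ almost surely, so Markov's inequality proves the claim. ∎

## E The two-sided certificate

We prove Theorem 6. Write $\underline w=\min w$.

**Validity.** By (3),

$$
G(h)+\|h\|_\pi^2/\eta=\sup_{u\in L^2(\pi)}\big\{2\langle h,u\rangle_\pi-\mathcal D(u)\big\}. \tag{22}
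$$

Taking $u=f$ and using $\mathcal D\le\mathcal D^+$ gives the lower bound in (12).

Let $r(x)=\mathbb E'[r_0^{\rightarrow}\mid x_0=x]$. By (b), the bilinear form of $\mathcal D^-$ satisfies $\mathcal D^-(f,u)=-\eta\,\mathbb E'[w_0^-\Delta_0f\;u(x_0)]$. Hence

$$
\langle h,u\rangle_\pi-\mathcal D^-(f,u)=\langle r,u\rangle_{\pi'}. \tag{23}
$$

Taking $u=1$ shows that $r$ is centered under $\pi'$.

Now substitute $f+u$ for $u$ in (22). Use $\mathcal D\ge\mathcal D^-$, expand the square, and use $\mathcal D^-(u)\ge\underline w\,\mathcal D'(u)$. This bounds (22) by $2\langle h,f\rangle_\pi-\mathcal D^-(f)$ plus

$$
\sup_u\big\{2\langle r,u\rangle_{\pi'}-\underline w\,\mathcal D'(u)\big\}=\frac1{\eta\underline w}\sum_{j\ge0}\langle r,(R')^jr\rangle_{\pi'}. \tag{24}
$$

Given $x_0$, the past and the future are independent, and reversibility gives $\mathbb E'[r_0^{\leftarrow}\mid x_0]=r(x_0)$. Thus $\mathbb E'[r_0^{\leftarrow}r_j^{\rightarrow}]=\langle r,(R')^jr\rangle_{\pi'}$ for all $j\ge0$. The quantity (24) is therefore $\mathcal R(f)$, which proves (12).

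**The residual bound.** Let $Q$ denote conditional expectation given $\xi$. It is the same under $\pi$ and $\pi'$, because $w$ is a function of $\xi$. We have

$$
\mathcal D^-(u)\ge\gamma\operatorname{Var}_{\pi'}(u),\qquad\gamma=\underline w/(t_1'+1/\eta), \tag{25}
$$

so the maximizer $f$ exists. By (23), it satisfies $Qr=0$.

For $u\in L^2(\pi')$ and $g\in H^1$, the assumption on the hidden variables gives

$$
\|(I-Q)u\|_{\pi'}\le\|u-g\|_{\pi'}+\sqrt{\tau\,\mathcal E'(g)} .
$$

Apply Cauchy–Schwarz, and then (19) for the biased process. Since $\eta\tau\le1$, we obtain

$$
\|(I-Q)u\|_{\pi'}^2\le(\eta^{-1}+\tau)\,\mathcal D'(u)\le2\mathcal D'(u)/\eta .
$$

Because $\langle r,u\rangle_{\pi'}=\langle r,(I-Q)u\rangle_{\pi'}$, equation (24) yields

$$
\mathcal R(f)\le\frac{2\|r\|_{\pi'}^2}{\eta\underline w}. \tag{26}
$$

Next, decompose

$$
r=wh+\eta w\,(R'f-f)+\eta\,\mathbb E'\big[(w_0^--w(x_0))\Delta_0f\ \big|\ x_0=\cdot\,\big].
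$$

The functions $w$, $h$ and $f$ depend only on $\xi$, and $r=(I-Q)r$. Therefore

$$
\|r\|_{\pi'}^2\le2\eta^2\,\|w(I-Q)R'f\|_{\pi'}^2+2\eta^2\,\mathbb E'\big[(w_0^+-w_0^-)^2(\Delta_0f)^2\big].
$$

For the first term, use the assumption on the hidden variables, followed by Lemma 7 with $v=w^2$ and $g=R'f$:

$$
\|w(I-Q)R'f\|_{\pi'}^2\le\tau\int w^2\,\Gamma(R'f)\,d\pi'\le\frac{\eta\tau}2\,\mathbb E'\big[(w_0^+)^2(\Delta_0f)^2\big].
$$

The second inequality extends from bounded to square integrable $f$, because $R'$ is continuous from $L^2$ to $H^1$. Substituting into (26) proves (13).

**Convergence.** Let $c$ denote constants that depend only on the bounds listed in the theorem.

On functions of $\xi$ in $L^2(\pi')$, the form $\mathcal D^-$ generates a symmetric Markov jump semigroup $S_t$. By (25), its spectral gap is at least $\gamma$. Up to an additive constant, $f=\int_0^\infty S_t(wh)\,dt$.

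The operator $S_t$ minus the $\pi'$-mean has norm at most $e^{-\gamma t}$ on $L^2$, and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^4$ is at most $\sqrt2\,e^{-\gamma t/2}$. For $\eta\ge1$ it follows that $\|f\|_{L^4(\pi')}\le c$, and that $\mathcal D^-(f)=\langle h,f\rangle_\pi\le c$.

The width of (12) is $\mathcal D^+(f)-\mathcal D^-(f)+\mathcal R(f)$. By (13) and the bound on $|\beta V|$, it is at most

$$
c\,\eta\,\mathbb E'\big[(\omega+\eta\tau)\,w_0^-(\Delta_0f)^2\big].
$$

Split the expectation according to whether $\omega\le\varepsilon$, and apply Cauchy–Schwarz on the complementary event. By Lemma 8, the width is at most

$$
c\,(\varepsilon+\eta\tau)+c\,\eta\,e^{-\varepsilon/(4b)} .
$$

Since $b\le c/\sqrt\eta$, the choice $\varepsilon=\eta^{-1/4}$ makes this tend to zero as $\eta\to\infty$ and $\eta\tau\to0$. ∎
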